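# WHAT IS THE ADJOINT EQUATION WHEN A CONTROLLED DEVIATION STOPS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control problems whose criterion contains \(u(\theta(t))\), both \(u\) and the deviation \(\theta\) being unknown. If the optimal deviation stays at a level \(a\) on a set \(E\) of positive measure, the Euler-Lagrange equation of Samassi and Tahraoui has a Dirac mass at \(a\), while their adjoint equation needs \(u'(a)\). For smooth data, convex and coercive in \(u'\), and an inactive state constraint, we show that this derivative does not exist unless the mass is zero. It must be replaced by a function \(\zeta\) satisfying
\[
\int_A w\cdot\zeta\,dt\ \ge\ \mathcal H\Big(a,P(a-)+\int_Aw\,dt\Big)-\mathcal H\big(a,P(a-)\big)\qquad\forall A\subset E,
\]
with equality for \(A=E\). Here \(\mathcal H\) is the Hamiltonian, \(P\) the momentum, and \(w\) the derivative of the integrand in the deviated argument. These inequalities hold if \(w\) keeps one direction on \(E\) or if the multiplier is unique, and they can fail otherwise. They come from a maximum principle for nonmonotone state-dependent deviations. Under a differentiability assumption on the Hamiltonian, the resulting conditions imply optimality to first order. For a class of nonconvex scalar problems they characterize the global minimizers at which the state constraint is inactive.

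**Mathematics Subject Classification.** 49K21, 49K15, 49J52, 34K35.

**Keywords and phrases.** Deviating arguments, maximum principle, corner conditions, core of a game, majorization.

## 1. INTRODUCTION

In some control problems with memory, the controller also chooses the instant at which an unknown function is read. Samassi and Tahraoui [11] considered the model
\[
\inf\Big\{J(u,v)=\int_0^1 f\big(t,u(t),u'(t),u(\theta(t)),\theta(t),v(t)\big)\,dt\Big\},\tag{1}
\]
where \(u\in W^{1,p}_0((0,1),\mathbb R^N)\), \(v(t)\in V\) and
\[
\theta'=g(t,\theta,v),\qquad \theta(0)=\theta_0\in(0,1),\qquad \theta(t)\in[0,1].\tag{2}
\]
Write \((t,\eta_1,\xi,\eta_2,\theta,v)\) for the arguments of \(f\). Along a solution \((\bar u,\bar v)\) with state \(\bar\theta\), put \(P=f_\xi\), \(w=f_{\eta_2}\) and \(w(A)=\int_Aw\,dt\). The conditions of [11, Section 5] contain the equations
\[
dP=f_{\eta_1}\,dt+\bar\theta_\#(w\,dt)\quad\text{in }\mathcal D'(0,1),\tag{3}
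\]
\[
-\bar p\,'=g_\theta\,\bar p+f_\theta+w\cdot\zeta,\qquad \bar p(1)=0,\tag{4}
\]
where \(\bar\theta_\#\) denotes the image measure and \(\zeta=\bar u'\circ\bar\theta\).

We call \(E_a=\{\bar\theta=a\}\) a *plateau* if \(|E_a|>0\). A distinctive feature of [11] is that plateaus are allowed, each contributing the Dirac mass \(w(E_a)\delta_a\) to (3). But a nonzero mass gives \(\bar u\) a corner at \(a\) (Corollary 4.1), and (4) asks for \(\bar u'(a)\) on the whole of \(E_a\). This occurs for an open set of data in a very simple problem (Proposition 6.2). So we ask: *what is \(\zeta\) on a plateau?*

Nonsmooth analysis suggests any function with values between the two slopes of \(\bar u\). The correct condition is stronger, and it is not pointwise. Set
\[
\mathcal H(t,P)=\max_{\xi\in\mathbb R^N,\ v\in V}\big\{P\cdot\xi-f\big(t,\bar u(t),\xi,\bar u(\bar\theta(t)),\bar\theta(t),v\big)-\bar p(t)\,g(t,\bar\theta(t),v)\big\}.\tag{5}
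\]
Our answer is the family of *plateau inequalities*
\[
\int_Aw\cdot\zeta\,dt\ge\mathcal H\big(a,P(a-)+w(A)\big)-\mathcal H\big(a,P(a-)\big)\quad\forall A\subset E_a,\quad\text{with equality for }A=E_a.\tag{6}
\]
If the instants of the plateau are regarded as players, (6) says that \(w\cdot\zeta\,dt\) lies in the core of a vector measure game in the sense of [2].

Under the hypotheses of Section 4, and when \(0<\bar\theta<1\), we prove (6) in two cases: when \(w\) keeps one direction on the plateau, and when the multiplier is unique. In the second case (6) also restricts the solution itself. For instance, if \(N=1\), then \(w\) cannot change sign on a plateau. Outside these cases (6) can fail, and we give a representation of \(\zeta\) which remains valid.

Theorems 3.2 and 5.1 are converses, to first order and globally, each under further hypotheses. In the example of Section 6, every \(C^1\) function allowed by (6) occurs as the only possible \(\zeta\). The same example gives pairs which satisfy the pointwise condition and are not optimal.

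Maximum principles for state-dependent delays go back at least to [1]. The recent one of Jiang, Mendico, Wei, Zeng and Zheng [9] assumes that the derivative of the deviation has a positive lower bound (their Assumption 2.2), which excludes plateaus. In [3, 4] the delay or the memory is prescribed, so that \(\zeta\) does not appear. Jumps of the adjoint state caused by another state-dependent memory, the running supremum, are studied in [8]. We know of no earlier condition of the form (6). We work first with a general system, in which the deviation enters the dynamics and may be a delay or an advance. As in [11], it stays in \([0,1]\), so no history is prescribed.

Several tools are borrowed. The use of Ekeland's principle [7] for the maximum principle is due to Ekeland and to Clarke [5], and that of mollification to Warga [13]. The exponential smoothing of a maximum is used in [8]. Filling a jump by a path recalls the nonconservative products of [6]. The arguments for Theorems 3.1(i) and 5.1 are continuous versions of ideas of Shapley [12] on convex games and of Lovász [10] on submodular functions.

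## 2. NECESSARY OPTIMALITY CONDITIONS FOR A STATE-DEPENDENT DEVIATION

Let \(C\) be a compact metric space. We assume:

(i) \(F:[0,1]\times\mathbb R^n\times\mathbb R^n\times C\to\mathbb R^n\), \((t,x,y,c)\mapsto F(t,x,y,c)\), is continuous together with \(F_t,F_x,F_y\);

(ii) \(\tau,h:[0,1]\times\mathbb R^n\to\mathbb R\) are \(C^1\), and \(h(t,x)\le0\) implies \(\tau(t,x)\in[0,1]\);

(iii) \(\ell:\mathbb R^{2n}\to\mathbb R\) and \(e:\mathbb R^{2n}\to\mathbb R^m\) are \(C^1\).

We write \(\ell[x]=\ell(x(0),x(1))\), and likewise \(e[x]\). The problem is to minimize \(\ell[x]\) over Lipschitz \(x\) and measurable \(c:[0,1]\to C\) such that
\[
x'(t)=F\big(t,x(t),x(\tau(t,x(t))),c(t)\big)\ \text{ a.e.},\qquad h(t,x(t))\le0,\qquad e[x]=0.\tag{7}
\]
An admissible pair \((\bar x,\bar c)\) is a *local solution* if it is optimal among admissible pairs with \(\|x-\bar x\|_\infty\) small.

For an admissible pair \((\bar x,\bar c)\) we set
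\[
\bar\theta(t)=\tau(t,\bar x(t)),\qquad \bar F(t,c)=F(t,\bar x(t),\bar x(\bar\theta(t)),c),\qquad H(t,q)=\max_{c\in C}q\cdot\bar F(t,c).
\]
The subdifferential of \(H\) in \(q\) is
\[
\partial H(t,q)=\{\xi\in\operatorname{co}\bar F(t,C):q\cdot\xi=H(t,q)\}.
\]
It is upper semicontinuous in \((t,q)\). Derivatives of the data are evaluated along \((\bar x,\bar c)\), and all sets are Borel.

**Definition 2.1.** Consider \(\lambda\ge0\), \(\alpha\in\mathbb R^m\), a finite measure \(\mu\ge0\) carried by \(\{h(t,\bar x(t))=0\}\), a right-continuous \(q\in BV(\mathbb R,\mathbb R^n)\) vanishing outside \([0,1]\), and \(\zeta\in L^\infty((0,1),\mathbb R^n)\). Put \(w=-F_y^Tq\). A level \(a\) is called *free* if \(0<a<1\) and \(\mu(\{a\})=0\).

These objects form a *multiplier* if \((\lambda,\alpha,\mu,q)\neq0\) and the following conditions hold.

**(M1)** \(dq=\nu+\bar\theta_\#(w\,dt)\), where for continuous \(\chi\)
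\[
\langle\nu,\chi\rangle=\nabla(\lambda\ell+\alpha\cdot e)\cdot(\chi(0),\chi(1))+\int h_x\cdot\chi\,d\mu+\int_0^1\big[(w\cdot\zeta)\,\tau_x\cdot\chi-q\cdot F_x\chi\big]dt.\tag{8}
\]

**(M2)** \(q\cdot\bar x'=H(t,q)\) a.e.

**(M3)** \(\bar\theta'\zeta=(\bar x\circ\bar\theta)'\) a.e. Thus \(\zeta=\bar x'\circ\bar\theta\) a.e. on \(\{\bar\theta'\ne0\}\).

**(M4)** In \(\mathcal D'(0,1)\),
\[
d\,[H(t,q(t))]=\big(q\cdot F_t-(w\cdot\zeta)\tau_t\big)dt-h_t\,\mu+\bar\theta_\#(w\cdot\zeta\,dt).
\]

**(M5)** \(\zeta(t)\in\partial H(a,q(a))\) for a.e. \(t\) such that \(a=\bar\theta(t)\) is free and \(|E_a|=0\).

**(M6)** For each plateau \(E=E_a\) with \(a\) free, there is a compactly supported measure \(\gamma\ge0\) in the variables \((t,\sigma,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^n\), whose first two marginals are Lebesgue measure on \(E\) and on \([0,|E|]\), such that
\[
\int_B\zeta\,dt=\int_{\{t\in B\}}\xi\,d\gamma\quad\forall B\subset E,\qquad \xi\in\partial H(a,Q(\sigma))\quad\gamma\text{-a.e.},
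\]
where
\[
Q(\sigma_0)=q(a-)+\int_{\{\sigma\le\sigma_0\}}w(t)\,d\gamma.\tag{9}
\]

**Remark 2.1.** At a free level, (M1) and (M4) give the corner conditions
\[
q(a+)-q(a-)=w(E_a),\qquad H(a,q(a+))-H(a,q(a-))=\int_{E_a}w\cdot\zeta\,dt.\tag{10}
\]
Condition (M6) describes the inside of the jump. Each instant of the plateau receives a random rank \(\sigma\), and the vectors \(w(t)\,dt\) are added to \(q(a-)\) in that order. Then \(\zeta(t)\) is the mean optimal velocity at the moment when the turn of \(t\) comes.

We shall need the following consequence of Ekeland's principle.

**Lemma 2.1.** *Let \(Z_0\) be a complete metric space, \(0<\delta\le1/4\) and \(\eta=\sqrt\delta\). Give \(Z=Z_0\times[0,\delta]\) the sum metric \(d\), and denote the last coordinate by \(r\). Let \(\Phi\ge0\) be continuous on \(Z\), \(L\)-Lipschitz in \(r\), positive where \(r=0\), and zero at some \(z^0\). Let \(\Phi_\varepsilon\ge0\) be continuous and tend uniformly to \(\Phi\). Then for every small \(\varepsilon\) there is \(z\) such that*
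\[
d(z,z^0)\le2\eta,\qquad r(z)>0,\qquad 0<\Phi_\varepsilon(z)\le L\delta,
\]
*and \(\Phi_\varepsilon(z')\ge\Phi_\varepsilon(z)-5L\eta\,d(z,z')\) for all \(z'\) near \(z\) with \(r(z')\le r(z)\).*

*Proof.* Recall the principle [7]. Let \(G\) be continuous and bounded below on a complete metric space, and let \(G(z_0)\le\inf G+\delta\) and \(\eta>0\). Then there is \(z_1\) with \(G(z_1)\le G(z_0)\) and \(d(z_1,z_0)\le\delta/\eta\) which is the strict minimizer of \(G+\eta\,d(\cdot,z_1)\).

Apply it to the function \(r\) on \(\{\Phi=0\}\). We obtain a zero \(z^1\) of \(\Phi\), with \(d(z^1,z^0)\le\eta\) and \(r^1=r(z^1)>0\), such that every other zero satisfies \(r+\eta\,d(\cdot,z^1)>r^1\).

Put \(s=\eta r^1/2\), and let \(z^2\) be obtained from \(z^1\) by lowering \(r\) by \(s\). Then \(\Phi(z^2)\le Ls\). On the closed set
\[
Z_2=\{r\le r^1-s,\ d(\cdot,z^2)\le r^1/4\}
\]
we have \(r\ge r^1/2\) and \(r+\eta\,d(\cdot,z^1)\le r^1-s/2+\eta s\le r^1\). Hence \(\Phi>0\) on \(Z_2\).

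A second application gives \(z^3\) minimizing \(\Phi+4L\eta\,d(\cdot,z^3)\) on \(Z_2\), with \(d(z^3,z^2)\le r^1/8\) and \(0<\Phi(z^3)\le Ls\). Apply the principle a third time on \(Z_2\), to \(\Phi_\varepsilon+4L\eta\,d(\cdot,z^3)\), starting from \(z^3\) with the constant \(L\eta\). The resulting point \(z\) satisfies \(d(z,z^3)\le2\|\Phi_\varepsilon-\Phi\|_\infty/(L\eta)\), which tends to \(0\). It therefore has all the stated properties for small \(\varepsilon\). \(\square\)

**Theorem 2.1.** *Every local solution of (7) has a multiplier. Moreover, let \(a\in(0,1)\), \(A\subset E_a\) and \(b\in C\) be given. The multiplier can be chosen so that, if \(a\) is free for it,*
\[
\int_Aw\cdot\zeta\,dt\ge\big(q(a-)+w(A)\big)\cdot\bar F(a,b)-H(a,q(a-)).\tag{11}
\]

*Proof.* Since \(A=\emptyset\) is allowed, it suffices to prove the second assertion. There are five steps. Functions of the state are extended by constants outside \([0,1]\), and we pass to subsequences without relabelling.

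**First step: penalization.** Let \(\delta_k\downarrow0\) and \(M=2+\max|\bar F|\). Let \(c_k^*\) equal \(b\) on \([a-\delta_k,a]\) and \(\bar c\) elsewhere. Put
\[
x_k^*(t)=\bar x(0)+\int_0^t\bar F(s,c_k^*(s))\,ds,\qquad
\phi_k=\frac{x_k^*-\bar x}{\delta_k},\qquad
\psi_k=\frac{x_k^*(\bar\theta-\delta_k\mathbf 1_A)-\bar x(\bar\theta)}{\delta_k}.
\]
The functions \(\phi_k,\psi_k\) are bounded by \(3M\).

Fix a small \(\delta_0>0\). Let \(Z_0\) be the set of triples \((x,c,T)\) such that:

- \(x\) is Lipschitz, \(|x'|\le M\) and \(\|x-\bar x\|_\infty\le\delta_0\);
- \(c\) is a measurable control;
- \(T\in C^1(\mathbb R)\) is the identity outside \((0,1)\), and \(\|T'-1\|_\infty\le\delta_0\).

This set is complete for the distance
\[
|x_1(0)-x_2(0)|+\|x_1'-x_2'\|_1+|\{c_1\ne c_2\}|+\|T_1'-T_2'\|_\infty .
\]
The change of time \(T\) transforms the data into
\[
F^T=T'(t)F(T(t),x,y,c),\qquad \tau^T=T^{-1}(\tau(T(t),x)),\qquad h^T=h(T(t),x).
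\]
For \(z=(x,c,T,r)\in Z_0\times[0,\delta_k]\) put \(\tilde x=x-r\phi_k\) and \(\theta=\tau^T(t,\tilde x)-r\mathbf 1_A\). Define
\[
\Lambda=\ell[\tilde x]-\ell[\bar x]+\sqrt{\delta_k}\,(\delta_k-r),\qquad S=\max_t h^T(t,\tilde x(t)),
\]
\[
D=x'-F^T\big(t,\tilde x,x(\theta)-r\psi_k,c\big),\qquad
\Phi=\big((\Lambda^+)^2+|e[\tilde x]|^2+(S^+)^2+\|D\|_2^2\big)^{1/2}.
\]
The function \(\Phi\) is continuous, and it is Lipschitz in \(r\) with a constant independent of \(k\). It vanishes at \((x_k^*,c_k^*,\mathrm{id},\delta_k)\). It is positive for \(r=0\), since otherwise \((x\circ T^{-1},c\circ T^{-1})\) would be admissible, within \((1+M)\delta_0\) of \(\bar x\), and of smaller cost.

Let \(\rho\) be a smooth probability density supported in \([-1,1]\), and let \(x^\varepsilon(y)=\int x(y+\varepsilon s)\rho(s)\,ds\). Define \(\Phi_\varepsilon\) by replacing \(x(\theta)\) with \(x^\varepsilon(\theta)\), and \(S\) with
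\[
\varepsilon\log\int_0^1\exp\big(h^T(t,\tilde x(t))/\varepsilon\big)\,dt.
\]
The functions \(x\) and \(h^T(\cdot,\tilde x)\) are equi-Lipschitz, so \(\Phi_\varepsilon\to\Phi\) uniformly.

Lemma 2.1 gives \(\varepsilon_k\to0\), \(\eta_k\to0\) and points \(z_k=(x_k,c_k,T_k,r_k)\to(\bar x,\bar c,\mathrm{id},0)\) with \(r_k>0\) and \(0<\Phi_k:=\Phi_{\varepsilon_k}(z_k)\to0\), such that
\[
\Phi_{\varepsilon_k}(z)\ge\Phi_k-\eta_k\,d(z,z_k)\quad\text{for }z\text{ near }z_k\text{ with }r\le r_k.\tag{12}
\]

**Second step: variations of \(x\) and \(c\).** The index \(k\) now denotes the smoothed quantities at \(z_k\). Set
\[
F_k(t,c)=F^{T_k}\big(t,\tilde x_k(t),x_k^{\varepsilon_k}(\theta_k(t))-r_k\psi_k(t),c\big),
\]
so that \(F_k\to\bar F\) uniformly. Set also
\[
\lambda_k=\frac{\Lambda_k^+}{\Phi_k},\quad \alpha_k=\frac{e[\tilde x_k]}{\Phi_k},\quad \pi_k=\frac{D_k}{\Phi_k},\quad
\mu_k=\frac{S_k^+}{\Phi_k}\exp\Big(\frac{h^{T_k}(t,\tilde x_k)-S_k}{\varepsilon_k}\Big)dt,
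\]
\[
w_k=-(F^{T_k}_y)^T\pi_k,\qquad \zeta_k=(x_k^{\varepsilon_k})'\circ\theta_k .
\]
Then \(|\zeta_k|\le M\) and
\[
\lambda_k^2+|\alpha_k|^2+\|\mu_k\|^2+\|\pi_k\|_2^2=1.\tag{13}
\]
Define \(\nu_k\) by (8), with \((\lambda_k,\alpha_k,\mu_k,\pi_k,w_k,\zeta_k)\) in place of \((\lambda,\alpha,\mu,q,w,\zeta)\) and with the derivatives of the transformed data at \(z_k\). Define
\[
\langle m_k,\chi\rangle=\langle\nu_k,\chi\rangle+\int_0^1w_k\cdot\chi^{\varepsilon_k}(\theta_k)\,dt,\qquad q_k(t)=-m_k((t,1]).
\]
By (13), the measures \(m_k\) on \([0,1]\) and the functions \(q_k\) are uniformly bounded. The derivative of \(\Phi_{\varepsilon_k}\) with respect to \(x\), in a Lipschitz direction \(\chi\), is
\[
\int_0^1\pi_k\cdot\chi'\,dt+\langle m_k,\chi\rangle=m_k([0,1])\cdot\chi(0)+\int_0^1(\pi_k-q_k)\cdot\chi'\,dt.
\]
Constant directions in (12) give \(|m_k([0,1])|\le\eta_k\). The directions with \(\chi(0)=0\) and \(\chi'=\mathbf 1_B(\xi-x_k')\) give, for a.e. \(t\),
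\[
(\pi_k-q_k)\cdot(\xi-x_k')\ge-\eta_k|\xi-x_k'|\qquad\text{for all }|\xi|\le M.
\]
Taking \(\xi=F_k(t,c_k)=x_k'-\Phi_k\pi_k\), we get \(|\pi_k|\le|q_k|+\eta_k\). Hence \(D_k\to0\) in \(L^\infty\), and \(|x_k'|<M\) for large \(k\). The same inequality then gives \(|\pi_k-q_k|\le\eta_k\).

Next fix \(c\in C\) and an interval \(B\) of length \(s\). On \(B\), replace \(c_k\) by \(c\) and add \(\chi'=F_k(\cdot,c)-F_k(\cdot,c_k)\) to \(x_k'\), keeping \(x_k(0)\). For large \(k\) and small \(s\), the new point is in \(Z_0\times[0,\delta_k]\). The change of \(D\) is uniformly \(O(s)\), and outside \(B\) it equals its linearization in \(\chi\) up to \(o(s)\). So \(\Phi_{\varepsilon_k}\) changes by
\[
\langle m_k,\chi\rangle+o(s)=-\int_Bq_k\cdot\big(F_k(t,c)-F_k(t,c_k)\big)dt+o(s).
\]
By (12) this is at least \(-(2M+1)\eta_ks\). Using Lebesgue points and a countable dense subset of \(C\), we conclude that, uniformly for a.e. \(t\),
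\[
\operatorname{dist}\big(x_k'(t),\bar F(t,C)\big)=o(1),\qquad q_k(t)\cdot x_k'(t)\ge H(t,q_k(t))-o(1).\tag{14}
\]

**Third step: proof of (M1)–(M4).** We may assume that \(\lambda_k\to\lambda\) and \(\alpha_k\to\alpha\), that \(\mu_k,m_k,\zeta_k\) converge weakly\(^*\) to \(\mu,m,\zeta\), and that \(q_k(t)\to q(t)=-m((t,1])\) a.e. Since \(m([0,1])=0\), the function \(q\) vanishes outside \([0,1]\), and \(dq=m\).

We have \(\pi_k\to q\) and \(w_k\to w\) in \(L^2\), so \(w_k\cdot\zeta_k\rightharpoonup w\cdot\zeta\). This gives \(\nu_k\rightharpoonup\nu\) and (M1). The identity (13) passes to the limit and gives nontriviality. The density of \(\mu_k\) is at most \(\exp(h^{T_k}(t,\tilde x_k)/\varepsilon_k)\), so \(\mu\) is carried by \(\{h=0\}\). Since \(x_k'\to\bar x'\) in \(L^1\), (14) gives (M2).

The functions \(\hat\theta_k=\tau^{T_k}(\cdot,\tilde x_k)\) are equi-Lipschitz and tend to \(\bar\theta\) in \(W^{1,1}\). Outside \(A\) we have \((x_k^{\varepsilon_k}\circ\hat\theta_k)'=\hat\theta_k'\zeta_k\), and weak limits give (M3) there. On \(A\) both sides of (M3) vanish a.e.

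Finally, use (12) with \(T_k\pm s\omega\), where \(\omega\in\mathcal D(0,1)\). Letting \(s\to0\) and then \(k\to\infty\), we find
\[
\int_0^1\big[-q\cdot\bar x'\,\omega'-q\cdot F_t\,\omega+(w\cdot\zeta)(\tau_t\,\omega-\omega\circ\bar\theta)\big]dt+\int h_t\,\omega\,d\mu=0 .
\]
In view of (M2), this is (M4).

**Fourth step: proof of (M5) and (M6).** In this step \(a\) denotes an arbitrary free level, and \(E=E_a\). On \((0,1)\) we have \(|\nu_k|\le K(dt+\mu_k)\) for some constant \(K\). Hence
\[
\lim_{\beta\to0}\ \limsup_k\ |\nu_k|([a-\beta,a+\beta])=0.\tag{15}
\]
Give \([0,1]\times[-1,1]\) the probability \(\mathbb P=dt\,\rho(s)ds\), and put \(Y_k(t,s)=\theta_k(t)+\varepsilon_ks\). The law of \(Y_k\) is absolutely continuous. Moreover
\[
\zeta_k(t)=\int x_k'(Y_k(t,s))\rho(s)\,ds,\qquad \beta_k:=\sup|Y_k-\bar\theta|\to0 .
\]
For \(0<y<1\) we have
\[
q_k(y)=-\nu_k((y,1])-\int_{\{Y_k>y\}}w_k\,d\mathbb P .
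\]
Now \(q(a-)=-\nu([a,1])-w(\{\bar\theta\ge a\})\), and the measure of \(\{0<|\bar\theta-a|\le2\beta_k\}\) tends to \(0\). Together with (15), this yields
\[
q_k(y)=q(a-)+\int_{\{t\in E,\ Y_k\le y\}}w\,d\mathbb P+o(1)\quad\text{uniformly for }|y-a|\le\beta_k.\tag{16}
\]

Suppose \(|E|=0\). By (14) and (16), the distance from \(x_k'(y)\) to the convex set \(\partial H(a,q(a))\) tends to \(0\), uniformly for a.e. \(y\) with \(|y-a|\le\beta_k\). The same holds for the average \(\zeta_k(t)\), for every \(t\in E\). Thus this convergence holds at every \(t\) concerned by (M5), and Mazur's lemma gives (M5).

Suppose \(|E|>0\). The function \(R_k(y)=\mathbb P(t\in E,\ Y_k\le y)\) is continuous. Let \(\gamma_k\) be the image of \(\mathbb P\), restricted to \(\{t\in E\}\), under
\[
(t,s)\mapsto\big(t,\ R_k(Y_k),\ x_k'(Y_k)\big).
\]
Its first two marginals are those required in (M6). Let \(\gamma\) be a weak limit of \(\gamma_k\). Since these marginals are fixed, approximation in \(L^1\) allows bounded measurable factors in \(t\) and in \(\sigma\) in the test functions. This gives the formula for \(\int_B\zeta\,dt\). It also shows that the equi-Lipschitz paths \(Q_k\), defined by (9) with \(\gamma_k\), converge uniformly to \(Q\).

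The sets \(\{Y_k\le y\}\) and \(\{R_k(Y_k)\le R_k(y)\}\) differ by a null set in \(\{t\in E\}\). So (16) reads \(q_k(Y_k)=Q(R_k(Y_k))+o(1)\), uniformly on \(\{t\in E\}\). By (14), \(\gamma\) is carried by \(\{\xi\in\partial H(a,Q(\sigma))\}\). This proves (M6).

**Fifth step: proof of (11).** We return to the given \(a\), assumed free. Lowering \(r\) in (12) gives
\[
\lambda_k\sqrt{\delta_k}+\langle\nu_k,\phi_k\rangle+\int_Aw_k\cdot\zeta_k\,dt+\int_0^1w_k\cdot\psi_k\,dt\ge-\eta_k.\tag{17}
\]
We may assume that \((\bar x(a)-\bar x(a-\delta_k))/\delta_k\to\xi^-\). By (M2), \(q(a-)\cdot\xi^-=H(a,q(a-))\). Put \(\Delta=\bar F(a,b)-\xi^-\).

The function \(\phi_k\) vanishes on \([0,a-\delta_k]\), and on \([a,1]\) it is a constant tending to \(\Delta\). By (15), \(\langle\nu_k,\phi_k\rangle\to\nu([a,1])\cdot\Delta\). Also \(\psi_k\to-\xi^-\) on \(A\), and \(\psi_k\to\Delta\,\mathbf 1_{\{\bar\theta\ge a\}}\) outside \(A\). The limit of (17) is therefore
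\[
\int_Aw\cdot\zeta\,dt-\big(q(a-)+w(A)\big)\cdot\Delta-w(A)\cdot\xi^-\ge0,
\]
which is (11). \(\square\)

## 3. THE PLATEAU INEQUALITIES

For the problem (7), the inequalities (6) take the form
\[
\int_Aw\cdot\zeta\,dt\ge H\big(a,q(a-)+w(A)\big)-H\big(a,q(a-)\big)\quad\forall A\subset E_a,\quad\text{with equality for }A=E_a.\tag{18}
\]

**Theorem 3.1.** *Consider a multiplier of a local solution of (7), and a plateau \(E=E_a\) with \(a\) free. Then (18) holds in each of the following cases:*

*(i) \(w=\omega(t)\mathbf e\) a.e. on \(E\), where \(\omega\ge0\) and \(\mathbf e\) is a fixed vector;*

*(ii) the triple \((\mu,q,w\cdot\zeta)\) is the same for all multipliers, up to a positive factor.*

*Proof.* The equality for \(A=E\) is (10).

**First case.** The function \(G(r)=H(a,q(a-)+r\mathbf e)\) is convex. With \(\gamma\) from (M6), put
\[
R_A(\sigma_0)=\int_{\{t\in A,\ \sigma\le\sigma_0\}}\omega\,d\gamma .
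\]
This function is Lipschitz and nondecreasing, and \(R_A\le R_E\). We have \(\mathbf e\cdot\xi\in\partial G(R_E(\sigma))\), hence \(\mathbf e\cdot\xi\ge G'_-(R_A(\sigma))\), for \(\gamma\)-a.e. point. Therefore
\[
\int_Aw\cdot\zeta\,dt=\int_{\{t\in A\}}\omega\ \mathbf e\cdot\xi\,d\gamma\ge\int_0^{|E|}G'_-(R_A)\,dR_A=G\Big(\int_A\omega\,dt\Big)-G(0).
\]

**Second case.** Given \(A\), choose \(b\in C\) attaining the maximum in \(H(a,q(a-)+w(A))\). Theorem 2.1 provides a multiplier adapted to \((a,A,b)\). By assumption \(a\) is free for it, so it satisfies (11). Since (11) is positively homogeneous in \((q,w\cdot\zeta)\), it also holds for the given multiplier. \(\square\)

The next result shows that, in any dimension and without convexity, (18) leaves no first order gain.

**Theorem 3.2.** *Let an admissible pair \((\bar x,\bar c)\) have a multiplier with \(\lambda=1\) which satisfies (18) on every plateau. Assume that for a.e. \(t\) the level \(a=\bar\theta(t)\) is free, and either \(|E_a|>0\) or \(H(a,\cdot)\) is differentiable at \(q(a)\). Then*
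\[
\ell[x]\ge\ell[\bar x]-o(\|x-\bar x\|_\infty)
\]
*along every sequence of admissible pairs with \(x\to\bar x\) uniformly and \(c\to\bar c\) in measure.*

*Proof.* Put \(\chi=x-\bar x\), \(\delta=\|\chi\|_\infty\) and \(\theta=\tau(\cdot,x)\). The functions \(x\) are equi-Lipschitz and \(|\theta-\bar\theta|\le K\delta\). Hence \(x'=\bar F(t,c)+O(\delta)\) in \(L^\infty\), and
\[
x'=\bar F(t,c)+F_x\chi+F_y(x\circ\theta-\bar x\circ\bar\theta)+o(\delta)\quad\text{in }L^1.
\]
Test (M1) with \(\chi\). Using \(\langle dq,\chi\rangle=-\int q\cdot\chi'\), (M2) and the constraints, we get
\[
\ell[x]-\ell[\bar x]\ge\int_0^1\big[H(t,q)-q\cdot\bar F(t,c)+w\cdot(x\circ\theta-x\circ\bar\theta)-(w\cdot\zeta)(\theta-\bar\theta)\big]dt-o(\delta).
\]
Set
\[
\kappa(t,y)=\mathbf 1_{\{\bar\theta(t)<y\}}-\mathbf 1_{\{\theta(t)<y\}},\qquad W_B(y)=\int_Bw(t)\kappa(t,y)\,dt,\qquad W=W_{[0,1]}.
\]
Then \(\|W_B\|_1=O(\delta|B|)\) and
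\[
\int_0^1w\cdot(x\circ\theta-x\circ\bar\theta)\,dt=\int_0^1W\cdot x'\,dy=\int_0^1W\cdot\bar F(y,c)\,dy+O(\delta^2).
\]
So it is enough to prove
\[
\int_0^1\big[H(y,q)-H(y,q-W)\big]dy\ge\int_0^1(w\cdot\zeta)(\theta-\bar\theta)\,dt-o(\delta).\tag{19}
\]

Select finitely many plateaus. Let \(B'\) be the union of the others, and let \(B\) be the complement of all plateaus. Deleting the contribution of \(B'\) changes each side of (19) by \(O(\delta|B'|)\), and \(|B'|\) can be made arbitrarily small.

For a selected plateau \(E=E_a\), the function \(W_E\) is supported in \(I_a=[a-K\delta,a+K\delta]\). These intervals are disjoint for small \(\delta\). Also \(W_B\to0\) uniformly, because \(\bar\theta_\#(\mathbf 1_B\,dt)\) has no atom. Up to \(o(\delta)\), we may therefore treat each \(W_E\) and \(W_B\) separately.

On \(I_a\) we replace \(H(y,\cdot)\) by \(H(a,\cdot)\), and \(q(y)\) by \(q(a-)\) or \(q(a+)\) according as \(y<a\) or \(y>a\). The cost is \(o(\delta)\). In both cases \(q(a\pm)-W_E(y)=q(a-)+w(A)\), where \(A=E\cap\{\theta<y\}\). By (18), the integrand is at least \(\int_E(w\cdot\zeta)\kappa(t,y)\,dt\). Its integral is thus at least \(\int_E(w\cdot\zeta)(\theta-\bar\theta)\,dt\).

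For \(B\), choose a measurable \(\xi(y)\in\partial H(y,q(y)-W_B(y))\). Then
\[
\int_0^1\big[H(y,q)-H(y,q-W_B)\big]dy\ge\int_0^1\xi\cdot W_B\,dy=\int_Bw(t)\cdot\int_{\bar\theta(t)}^{\theta(t)}\xi(y)\,dy\,dt.
\]
For a.e. \(t\in B\), the function \(q\) is continuous at \(a=\bar\theta(t)\), and \(\partial H(a,q(a))=\{\zeta(t)\}\) by (M5). By upper semicontinuity and dominated convergence, the last integral equals \(\int_B(w\cdot\zeta)(\theta-\bar\theta)\,dt+o(\delta)\). This proves (19). \(\square\)

## 4. APPLICATION TO THE PROBLEM (1)–(2)

Let \(V\) be a compact subset of a Euclidean space, let \(f\) and \(g\) be \(C^1\), and let \(f\) be convex in \(\xi\). We assume that \(p>1\) and that, on each bounded set of the other arguments, there are \(a_1,a_2>0\) with
\[
f\ge a_1|\xi|^p-a_2,\qquad |f|+|f_{\eta_1}|+|f_{\eta_2}|+|f_\xi|\le a_2(1+|\xi|^p).\tag{20}
\]
Local solutions are understood with respect to the uniform distance on \((u,\theta)\). We consider solutions with \(0<\bar\theta<1\), so that all levels of \(\bar\theta\) are free. Uniqueness of the multiplier will follow from the condition
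\[
\bar v(t)\in\operatorname{int}V\ \text{ and }\ g_v(t,\bar\theta(t),\bar v(t))\ne0\qquad\text{for a.e. }t\text{ such that }\bar\theta'(t)=0.\tag{21}
\]

**Theorem 4.1.** *Let \((\bar u,\bar v)\) be a local solution of (1)–(2) with \(0<\bar\theta<1\). Then \(\bar u\) is Lipschitz, and there are a Lipschitz function \(\bar p\) and \(\zeta\in L^\infty\) such that:*

*(i) the equations (3) and (4) hold;*

*(ii) for a.e. \(t\), the pair \((\bar u'(t),\bar v(t))\) attains the maximum in \(\mathcal H(t,P(t))\);*

*(iii) \(\zeta=\bar u'\circ\bar\theta\) a.e. on \(\{\bar\theta'\neq0\}\), and \(\zeta\in\partial\mathcal H(\bar\theta,P\circ\bar\theta)\) a.e. outside the plateaus;*

*(iv) on each plateau, (10) and (M6) hold with \(\mathcal H,P\) in place of \(H,q\);*

*(v) the inequalities (6) hold on each plateau where \(w\) keeps one direction, in the sense of Theorem 3.1(i). Under (21) they hold on every plateau.*

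*Proof.* Smooth variations of \(u\), justified by (20), give (3). So \(P\) has a representative of bounded variation. Convexity and (20) give \(a_1|\bar u'|^p\le|P||\bar u'|+2a_2\), hence \(\bar u\) is Lipschitz.

By (20) again, we can fix \(R>\|\bar u'\|_\infty\) with the following property. For every momentum of norm at most \(\|P\|_\infty+\|w\|_1+1\), every \(t\) and every \(v\), the maximum in \(\xi\) in (5) is attained in \(\{|\xi|<R\}\).

Apply Theorem 2.1 with \(x=(u,\theta,j)\), \(c=(\xi,v)\in\{|\xi|\le R\}\times V\) and
\[
F=(\xi,g,f),\quad \tau=\theta,\quad h=\theta(\theta-1),\quad \ell=j(1),\quad e=\big(u(0),u(1),\theta(0)-\theta_0,j(0)\big).
\]
For any multiplier \(\mu=0\), and by (M1) the last component of \(q\) equals \(-\lambda\) on \((0,1)\). By (M2) the first component is \(\lambda P\). Call the second one \(-\bar p\). If \(\lambda=0\), then \(\bar p\) solves a homogeneous linear equation with \(\bar p(1)=0\). In that case \(q=0\), and then \(\alpha=0\), which is excluded. So we normalize \(\lambda=1\).

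The vector \(w\) of Section 2 is now \((f_{\eta_2},0,0)\), and we keep only the first component of \(\zeta\). By the choice of \(R\), the functions \(H(t,(\cdot,-\bar p(t),-1))\) and \(\mathcal H(t,\cdot)\) agree near all the momenta that occur. This gives (i)–(iv), and Theorem 3.1(i) gives the first part of (v).

Assume (21), and let \(y\) be the difference of the functions \(\bar p\) of two normalized multipliers. On \(\{\bar\theta'\ne0\}\) we have \(y'=-g_\theta y\) a.e., by (iii). On \(\{\bar\theta'=0\}\), (ii) gives \(f_v+\bar p\,g_v=0\), so \(y=0\) and hence \(y'=0\) a.e. there. Thus \(y'=-g_\theta y\) a.e. on \((0,1)\) and \(y(1)=0\). So \(\bar p\) is unique, and by (4) so is \(w\cdot\zeta\). Theorem 3.1(ii) applies. \(\square\)

**Corollary 4.1.** *In the situation of Theorem 4.1, let \(E=E_a\) be a plateau.*

*(i) If \(w(E)\ne0\), then \(\bar u\) is not differentiable at \(a\).*

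*(ii) If (21) holds and \(N=1\), then \(w\ge0\) a.e. on \(E\), or \(w\le0\) a.e. on \(E\).*

*(iii) If (21) holds and \(f-\frac12|\xi|^2\) does not depend on \(\xi\), then \(\int_E|w\cdot\mathbf e|\,dt\le|w(E)|\) for every unit vector \(\mathbf e\in\mathbb R^N\).*

*Proof.* The function \(\mathcal H(a,\cdot)\) is strictly convex. Indeed, if it is affine on a segment \([P_0,P_1]\), a maximizer \((\xi,v)\) at the midpoint is a maximizer at both ends, and then \(P_0=f_\xi=P_1\).

We have \(\bar u'(y)\in\partial\mathcal H(y,P(y))\) a.e. Hence the cluster points of the left and right difference quotients of \(\bar u\) at \(a\) lie in \(\partial\mathcal H(a,P(a-))\) and \(\partial\mathcal H(a,P(a+))\) respectively. These sets are disjoint if \(P(a-)\ne P(a+)\). This proves (i).

Under (21), add the inequalities (6) for \(A\) and \(E\setminus A\). We obtain
\[
\mathcal H\big(a,P(a-)+w(A)\big)+\mathcal H\big(a,P(a-)+w(E\setminus A)\big)\le\mathcal H(a,P(a-))+\mathcal H(a,P(a+)).\tag{22}
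\]
If \(N=1\) and \(w(A)>0>w(E\setminus A)\), the two momenta on the right lie strictly between those on the left and have the same sum. This contradicts strict convexity and proves (ii).

In case (iii), (22) reads \(w(A)\cdot w(E\setminus A)\ge0\), that is, \(|w(A)-w(E\setminus A)|\le|w(E)|\). Take \(A=E\cap\{w\cdot\mathbf e>0\}\). \(\square\)

**Remark 4.1.** The two hypotheses in Theorem 4.1(v) cannot both be removed. Take \(N=1\), \(g=0\), \(\theta_0=\frac12\) and \(f=\frac12\xi^2+\eta_2\cos\pi t\). The solution is \(\bar u=0\), and \(w=\cos\pi t\) changes sign on the plateau \([0,1]\). So (22) fails, and no \(\zeta\) satisfies (6).

## 5. A CLASS OF PROBLEMS WHERE THE CONDITIONS ARE SUFFICIENT

In addition to the hypotheses of Section 4 on the data, we assume:

(i) \(N=1\), \(V\) is convex, and \(g\) is affine in \((\theta,v)\);

(ii) \(f=L(\xi)+f_0(t,\eta_1,\eta_2,\theta,v)\), where \(f_0\) is convex in its last four arguments and nondecreasing in \(\eta_1\) and \(\eta_2\).

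Because of the composition \(u\circ\theta\), the functional \(J\) is in general not convex, even in \(v\) alone.

**Theorem 5.1.** *Let \((\bar u,\bar v)\) be admissible, with \(0<\bar\theta<1\). The following assertions are equivalent:*

*(a) \((\bar u,\bar v)\) is a global solution;*

*(b) \((\bar u,\bar v)\) is a local solution;*

*(c) \(\bar u\) is Lipschitz, and there are \(\bar p,\zeta\) satisfying (i)–(iii) of Theorem 4.1, and (6) on every plateau.*

*Proof.* Since \(w\ge0\), Theorem 4.1 shows that (b) implies (c). It remains to show that (c) implies (a).

Let \(G=L^*\) be the conjugate of \(L\), so that \(\mathcal H(t,P)-G(P)\) depends only on \(t\). Put \(w_0=f_{\eta_1}\ge0\) and \(P_0=P(0+)\), and take \(P\) right-continuous.

**First step.** We claim that for all \(y\in(0,1)\) and \(A\subset[0,1]\),
\[
G\Big(P_0+\int_0^yw_0\,dt+w(A)\Big)-G(P_0)\le\int_0^yw_0\,G'_-(P)\,dt+\int_Aw\zeta\,dt,\tag{23}
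\]
with equality for \(A=\{\bar\theta<y\}\).

Let \(m=\mathbf 1_{(0,y)}w_0\,dt+\bar\theta_\#(\mathbf 1_Aw\,dt)\), let \(m^c\) be its atomless part, and let \(R(s)=P_0+m([0,s])\). By (3), \(0\le m\le dP\), so \(R\le P\). The left side of (23) equals
\[
\int G'_-(R)\,dm^c+\sum_a\big[G\big(R(a-)+w(A\cap E_a)\big)-G(R(a-))\big].
\]
By convexity, no term decreases when \(R\) is replaced by \(P\). We then use (6) on the plateaus and \(G'_-(P\circ\bar\theta)\le\zeta\) outside them. This gives (23).

Let now \(A=\{\bar\theta<y\}\). Then \(R=P\) on \((0,y)\), which carries \(m\). Each plateau is contained in \(A\) or disjoint from it, so (6) is used only with equality. Finally, \(G\) has countably many corners, and \((dP)^c\) gives no mass to a level set of \(P\). Hence \(\zeta=G'_-(P\circ\bar\theta)\) outside the plateaus, almost everywhere for \(w\,dt\). So equality holds in (23).

**Second step.** For an admissible pair put
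\[
I(u,\theta)=\int_0^1\big[L(u')+w_0u+w\,u\circ\theta\big]dt,\qquad P_\theta(y)=P_0+\int_0^yw_0\,dt+w(\{\theta<y\}).
\]
Since \(u(0)=u(1)=0\), Fubini's theorem gives
\[
I(u,\theta)=\int_0^1\big[L(u')-P_\theta u'\big]dy\ge-\int_0^1G(P_\theta)\,dy.
\]
There is equality for \((\bar u,\bar\theta)\), because \(P_{\bar\theta}=P=L'(\bar u')\) a.e. By the first step,
\[
G(P_\theta(y))-G(P_{\bar\theta}(y))\le\int_0^1w\zeta\,\big(\mathbf 1_{\{\theta<y\}}-\mathbf 1_{\{\bar\theta<y\}}\big)dt.
\]
Integrating in \(y\), we obtain \(I(u,\theta)-I(\bar u,\bar\theta)\ge\int_0^1w\zeta\,(\theta-\bar\theta)\,dt\).

**Third step.** The convexity of \(f_0\), the second step and (4) give
\[
J(u,v)-J(\bar u,\bar v)\ge\int_0^1\big[(w\zeta+f_\theta)(\theta-\bar\theta)+f_v\cdot(v-\bar v)\big]dt=\int_0^1(f_v+\bar p\,g_v)\cdot(v-\bar v)\,dt.
\]
The last integrand is nonnegative, by the maximum condition and the convexity of \(V\). \(\square\)

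## 6. APPLICATION TO A MODEL PROBLEM

For \(z\in C^1([0,1])\) we minimize, over \(u\in W_0^{1,2}(0,1)\) and \(|v|\le\frac14\),
\[
J(u,v)=\int_0^1\Big[\tfrac12u'^2+u(\theta)+\tfrac12v^2-z(t)\,\theta\Big]dt,\qquad \theta'=v,\quad\theta(0)=\tfrac12.\tag{24}
\]
Here \(\frac14\le\theta\le\frac34\) for every control, and Theorem 5.1 applies. Solutions exist by the direct method. Put \(u_0(t)=\frac12|t-\frac12|-\frac14\).

**Proposition 6.1.** *The pair \((u_0,0)\) is a local, or equivalently a global, solution of (24) if and only if*
\[
\int_0^1z\,dt=0\qquad\text{and}\qquad\int_Az\,dt\ge-\tfrac12|A|\,(1-|A|)\quad\forall A\subset[0,1].\tag{25}
\]
*In that case the only possible \(\zeta\) is \(z\).*

*Proof.* The plateau is \([0,1]\), with \(w=1\) and \(P(\frac12\pm)=\pm\frac12\), so (3) holds. The maximum condition is equivalent to \(\bar p=0\), and (4) is then equivalent to \(\zeta=z\). Since \(\mathcal H=\frac12P^2\) up to a function of \(t\), (6) becomes (25). We conclude by Theorem 5.1. \(\square\)

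**Remark 6.1.** Condition (25) says that \(z\) is majorized by \(t\mapsto t-\frac12\) in the sense of Hardy, Littlewood and Pólya. Thus every \(C^1\) function allowed by (6) occurs here. In particular, no single value assigned to \(\bar u'(\frac12)\) can make (4) valid in general.

**Remark 6.2.** Take \(z=\beta\cos\pi t\) with \(0\le\beta\le\frac12\). Then \(u_0\) minimizes \(J(\cdot,0)\). The control \(0\) minimizes \(J(u_0,\cdot)\), since
\[
J(u_0,v)-J(u_0,0)=\int_0^1\Big[\tfrac12|\theta-\tfrac12|-z\,(\theta-\tfrac12)+\tfrac12v^2\Big]dt\ge0 .
\]
With \(\zeta=z\), the equations (3), (4), the maximum condition and both corner conditions (10) hold. Moreover \(\zeta\) takes its values between the two slopes of \(u_0\).

However, (25) reduces to \(\beta\sin(\pi s)/\pi\le s(1-s)/2\) for \(0\le s\le1\). Since \(\sin\pi s\le4s(1-s)\), with equality at \(s=\frac12\), this means \(\beta\le\pi/8\). For \(\pi/8<\beta\le\frac12\), the pair therefore passes all the preceding tests and is not even a local solution.

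Our last result shows that plateaus are not exceptional.

**Proposition 6.2.** *If \(\|z\|_\infty<\frac14\), every solution of (24) has a plateau \(E_a\), and \(\bar u\) is not differentiable at \(a\).*

*Proof.* Suppose there is no plateau. By Theorem 4.1, the function \(P(y)=\bar u'(y)=P_0+|\{\bar\theta\le y\}|\) is continuous, \(\bar p\,'=z-P\circ\bar\theta\), and \(\bar v\) is the projection of \(-\bar p\) on \([-\frac14,\frac14]\). From \(\int_0^1P\,dy=0\) we get \(P_0=\int_0^1\bar\theta\,dt-1\in[-\frac34,-\frac14]\).

Since \(\bar\theta\) is not constant, it attains a global maximum or a global minimum at some \(t_1>0\). Either \(t_1=1\) or \(\bar v(t_1)=0\), and in both cases \(\bar p(t_1)=0\).

At a maximum, \(P(\bar\theta(t_1))=P_0+1\ge\frac14\), so \(\bar p\,'(t_1)<0\). Then \(\bar v<0\) just before \(t_1\), which is impossible. At a minimum, \(P(\bar\theta(t_1))=P_0\le-\frac14\), so \(\bar v>0\) just before \(t_1\), which is also impossible.

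Hence there is a plateau \(E_a\). Its mass is \(w(E_a)=|E_a|>0\), and Corollary 4.1(i) applies. \(\square\)
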